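\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\Ncvx}{N_{\mathrm{cvx}}}
\newcommand{\Ngen}{N_{\mathrm{gen}}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
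\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}

\title{\textbf{The Price of Conjugation: Worst-Case Rates of the Preconditioned Primal-Dual Gradient Method on Piecewise Polynomial Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The preconditioned primal-dual gradient method of Guo, Wang and Xiao handles a nonconvex regularizer through its conjugate. Its iterates converge at the rate $O(k^{-1/(N-2)})$ when an associated Lyapunov function has \L{}ojasiewicz exponent $1-1/N$. We study the worst case of $N$ for minimizing $f+h$ in $n$ variables, where $h$ is piecewise polynomial on finitely many polytopes, $f$ is $L$-smooth, supercoercive and polynomial near their convex hull, and all degrees are at most $d$. For the function $f+h$ itself, $N=(3d)^n$ suffices. We show that conjugation makes the power of $d$ quadratic in $n$. First, for convex $f$, $n\ge2$ and $d\ge4$, the worst case lies between $2\lfloor d/2\rfloor^{n(n+1)/2}$ and $(3d)^{n(n+1)/2}$, which determines its order in $d$ in every fixed dimension. Secondly, for possibly nonconvex $f$, $n\ge5$ and $d\ge10$, it lies between $\lfloor(d-2)/4\rfloor^{(n-3)^2}$ and $(6d)^{n^2+2n}$. The lower bounds hold for the actual iterates and for every stepsize below $1/(3L)$, from an open set of initial points in the first case and from a suitably chosen initial point in the second.
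\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the speed at which a conjugate-based first-order method converges on the composite problem
\begin{equation}\label{eq:p}
\min_{x}\ f(x)+h(Ax),
\end{equation}
where $f$ is smooth, $A$ is linear, and $h$ may be nonsmooth and nonconvex. Guo, Wang and Xiao \cite{GWX} proposed for \eqref{eq:p} the preconditioned primal-dual gradient (PPDG) method, which uses the proximal mapping of the convex function $h^*$ in place of that of $h$. For surjective $A$, they proved that bounded iterates converge at the rate $O(k^{-1/(N-2)})$ if a Lyapunov function $\sL$ built from $h^*$ has \L{}ojasiewicz exponent $1-1/N$ with $N>2$. Semialgebraic data guarantee that some such $N$ exists, but its size is not estimated in \cite{GWX}. We ask how large $N$ can be, and whether the method is then really that slow.

Without conjugation, the answer is exponential in the dimension. D'Acunto and Kurdyka \cite{DK} showed that $N=d(3d-3)^{n-1}$ is admissible for every polynomial of degree $d$ in $n$ variables. Borwein, Li and Yao \cite{BLY} obtained error bounds of order $d^{O(n)}$ for convex polynomial systems. Basu and Mohammad-Nezhad \cite{BM} proved a \L{}ojasiewicz inequality of order $(8d)^{2(n+7)}$ for continuous semialgebraic functions described without quantifiers in degree $d$. The corresponding lower bounds, of order $d^n$ for fixed $n$, come from the chain of equations $x_2=x_1^d,\ x_3=x_2^d,\ldots$; see \cite{Solerno,Kollar} and \cite[Example 1]{BM}.

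A conjugate is a supremum, so the degree of $h$ is not the degree to which these results apply. The closest earlier work is that of Li, Mordukhovich, Nghia and Pham \cite{LMNP}. They derived explicit exponents for supremum functions with polynomial data by combining $n+1$ maximizers through Carath\'eodory's theorem. In our setting this technique introduces about $n^2$ variables and gives $N=d^{O(n^2)}$. Yu, Li and Pong \cite{YLP} showed that inf-projection preserves exponents under mild conditions, and pointed out that a maximum of two quadratics need not do so. We are not aware of an earlier example showing that the quadratic dependence on $n$ is more than an artifact of the proof.

\textbf{Contributions.} We take $A=I$, the best conditioned case of \eqref{eq:p}, and piecewise polynomial data of degree at most $d$ in $n$ variables, as specified in Assumption \ref{ass}. Let $\Ngen(n,d)$ be the infimum of the numbers $N>2$ such that every run of PPDG on every such instance satisfies
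\[
\|x^k-\bar x\|=O\big(k^{-1/(N-2)}\big),\qquad \bar x:=\lim_k x^k.
\]
The implied constant may depend on the run. Define $\Ncvx(n,d)$ in the same way for the instances with convex $f$; the function $h$ is still allowed to be nonconvex.

\begin{itemize}
\item For $n\ge2$ and $d\ge4$, Theorems \ref{th:cvx-upper} and \ref{th:cvx-lower} give
\begin{equation}\label{eq:main1}
2\lfloor d/2\rfloor^{n(n+1)/2}\ \le\ \Ncvx(n,d)\ \le\ d^n(3d-3)^{n(n-1)/2}.
\end{equation}
Hence $\Ncvx(n,d)=\Theta(d^{n(n+1)/2})$ for each fixed $n$. The upper bound roughly halves the power of $d$ given by the Carath\'eodory technique. In the example, the sublinear rate of \cite{GWX} is attained exactly from an open set of initial points.

\item The slowdown can be caused by conjugation alone. In a variant of this example, $f+h$ has a unique minimizer, its exponent there is $1/2$, and there is no duality gap. The proximal gradient method converges linearly near that minimizer, whereas PPDG has $N=2\lfloor d/2\rfloor^{n(n+1)/2-1}$. For a piecewise quartic regularizer in ten variables, this is $N=2^{55}$.

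\item For $n\ge5$ and $d\ge10$, Theorems \ref{th:gen-upper} and \ref{th:gen-lower} give
\begin{equation}\label{eq:main2}
\lfloor (d-2)/4\rfloor^{(n-3)^2}\ <\ \Ngen(n,d)\ \le\ (6d)^{n^2+2n}.
\end{equation}
Hence $\Ngen(n,d)=d^{(1+o(1))n^2}$ as both $n$ and $d$ tend to infinity. The upper bound follows the known technique. The lower bound shows that its leading term is optimal in the fully nonconvex setting.
\end{itemize}

The bounds \eqref{eq:main1} and \eqref{eq:main2} also hold for the least $N$ such that $1-1/N$ is an exponent of $\sL$ on all the instances concerned. Our examples use nonseparable regularizers, and we claim no such slowdown for the separable ones listed in \cite{GWX}.

\textbf{Organization.} Section \ref{sec:ppdg} describes the setting, proves the general upper bound and develops a criterion for slow convergence. Section \ref{sec:cvx} treats convex $f$, and Section \ref{sec:gen} treats the fully nonconvex setting. Section \ref{sec:concl} lists the remaining gaps.

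\textbf{Notation.} The indicator function of a set $\cD$ is $\cI_{\cD}$. Polytopes are nonempty, convex and bounded. For a polytope $\cD$, the symbol $\nabla_{\cD}P$ denotes the gradient of the restriction of $P$ to the affine hull of $\cD$. We write $\partial$ for the limiting subdifferential, except that, as in \cite{GWX}, the term $-h^*$ contributes $-\partial h^*$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the problem data and the stepsize, but not on the point, the iteration index or the initial point.

\section{PPDG for piecewise polynomial optimization}\label{sec:ppdg}
Subsections \ref{subsec:conj} and \ref{subsec:alg} introduce the problem class and the algorithm. Subsection \ref{subsec:rates} gives a rate for the whole class. Subsection \ref{subsec:slow} contains the tool behind both lower bounds.

\subsection{Piecewise polynomials and conjugate duality}\label{subsec:conj}
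For $d\ge2$, let $\cP(n,d)$ be the set of functions
\[
h=\min_{1\le j\le J}\,(P_j+\cI_{\cD_j}),
\]
where $J$ is finite, the $\cD_j\subset\R^n$ are polytopes, and the $P_j$ are polynomials of degree at most $d$. This class contains the $\ell_0$, SCAD and MCP penalties restricted to a box.

\begin{definition}
Let $N\ge2$. A function $\Phi$ has \emph{order $N$ at} $\bar x\in\dom\partial\Phi$ if there are $\kappa,\varepsilon>0$ such that
\[
\dist(0,\partial\Phi(x))\ge \kappa\,(\Phi(x)-\Phi(\bar x))^{1-1/N}
\]
whenever $\|x-\bar x\|<\varepsilon$ and $0<\Phi(x)-\Phi(\bar x)<\varepsilon$. It has \emph{order $N$} if this holds at every point of $\dom\partial\Phi$.
\end{definition}

Thus order $N$ means \L{}ojasiewicz exponent $1-1/N$. It implies every larger order, and it holds automatically at noncritical points.

Put $R(m,d):=d(3d-3)^{m-1}$. By \cite[Theorem 4.2]{DK}, a polynomial $P$ of degree at most $d$ on $\R^m$ satisfies $\|\nabla P\|\ge c|P|^{1-1/R(m,d)}$ near each of its zeros. Compactness gives the following form. For a polytope $\cD$ of dimension at most $m$ and a level $\nu\in\R$, there are $c,\eta>0$ with
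\begin{equation}\label{eq:DK}
\|\nabla_{\cD}P(x)\|\ge c\,(P(x)-\nu)^{1-1/R(m,d)}\quad\text{if }x\in\cD\text{ and }0<P(x)-\nu<\eta.
\end{equation}
If $\cD$ is a point, $\eta$ is chosen so that the condition is void.

Let $g\in\cP(m,d)$ and $z\in\dom g$. Choose a piece $(P_j,\cD_j)$ of $g$ that attains the minimum at $z$, and let $\cF$ be the face of $\cD_j$ whose relative interior contains $z$. We call $(P_j,\cF)$ an \emph{active pair} at $z$. Then $g\le P_j$ on $\cF$, with equality at $z$. Only finitely many pairs can occur.

\begin{lemma}\label{lem:direct}
Let $g\in\cP(m,d)$ and $R=R(m,d)$. Then $g$ has order $R$. If moreover $g\ge0$ and $V:=\{g=0\}$ is nonempty, then $\dist(x,V)^R\le Cg(x)$ for all $x$.
\end{lemma}
\begin{proof}
If $(P,\cF)$ is active at $z$, every regular subgradient of $g$ at $z$ has $\nabla_{\cF}P(z)$ as its component parallel to $\cF$. The first claim follows from \eqref{eq:DK} by passing to limiting subgradients.

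For the second, take $c,\eta$ for which \eqref{eq:DK} holds with $\nu=0$ for all pairs. Since $\dom g$ is bounded, we may assume $g(x)<\eta$. Let $z$ minimize $g(\cdot)^{1/R}+\frac{c}{2R}\|\cdot-x\|$. Then $g(z)<\eta$. If $g(z)>0$, a short step along $-\nabla_{\cF}P(z)$, with $(P,\cF)$ active at $z$, lowers this function by \eqref{eq:DK}. Hence $z\in V$ and $\frac{c}{2R}\|z-x\|\le g(x)^{1/R}$.
\end{proof}

For $h\in\cP(n,d)$, the set $\cC:=\conv\dom h$ is a polytope and $h^*$ is finite and continuous. Since $h$ is lower semicontinuous with compact domain, $\dom h^{**}=\cC$ and
\begin{equation}\label{eq:env}
h^{**}(x)=\min\Big\{\sum_{i=0}^n\lambda_ih(z^i):\ \lambda_i\ge0,\ \sum_{i=0}^n\lambda_i=1,\ \sum_{i=0}^n\lambda_iz^i=x\Big\},\quad x\in\cC;
\end{equation}
see \cite[Proposition 2.31 and Corollary 3.47]{RW}. The Lagrange function and the convexified objective are
\[
\cL(x,y):=f(x)+\iprod{y}{x}-h^*(y),\qquad F(x):=\sup_y\cL(x,y)=f(x)+h^{**}(x).
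\]
A pair $(\bar x,\bar y)$ is critical for $\cL$ exactly when $\bar y=-\nabla f(\bar x)\in\partial h^{**}(\bar x)$. In that case $0\in\partial F(\bar x)$ and $\cL(\bar x,\bar y)=F(\bar x)$. More generally, suppose that $\nabla f$ is $L$-Lipschitz and $p\in\partial h^*(y)$. Then $h^*(y)=\iprod{y}{p}-h^{**}(p)$, so that
\begin{equation}\label{eq:LF}
\nabla f(p)+y\in\partial F(p),\qquad
\big|\cL(x,y)-F(p)-\iprod{\nabla f(x)+y}{x-p}\big|\le\tfrac L2\|x-p\|^2.
\end{equation}

\subsection{The algorithm and its Lyapunov function}\label{subsec:alg}
With $A=I$ and the preconditioner $\alpha AA^T$ of \cite{GWX}, PPDG reads
\begin{equation}\label{eq:ppdg}
x^{k+1}=x^k-\alpha(\nabla f(x^k)+y^k),\qquad
y^{k+1}=\prox_{h^*/\alpha}\big(y^k+\alpha^{-1}(2x^{k+1}-x^k)\big).
\end{equation}
The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
Suppose that:
\begin{itemize}
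\item[(i)] $h\in\cP(n,d)$;
\item[(ii)] $f$ is $L$-smooth on $\R^n$ and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
\item[(iii)] $f$ agrees with a polynomial of degree at most $d$ on a neighborhood of $\cC$;
\item[(iv)] $0<\alpha<1/(3L)$.
\end{itemize}
\end{assumption}

\begin{remark}
Items (i) and (ii) imply all of \cite[Assumption 1]{GWX}, and (iv) is the stepsize range given there. By (i) and (iii), $f+h\in\cP(n,d)$. Lemma \ref{lem:direct} therefore shows that the original objective has order $R(n,d)\le(3d)^n$.
\end{remark}

The Lyapunov function of \cite{GWX}, with their parameter $\delta=1/5$, is
\[
\sL(x,y,u,v):=\cL(x,y)-a\|x-u\|^2+b\|x-v\|^2,
\]
where
\[
a:=\frac1{5\alpha},\qquad b:=c_0+\frac52\alpha L^2,\qquad c_0:=\frac{3(1-3\alpha L)(2+3\alpha L)}{20\alpha}>0.
\]
For $k\ge1$, define
\begin{gather*}
\ell_k:=\sL(x^k,y^k,x^{k+1},x^{k-1}),\qquad r_k:=\|x^{k+1}-x^k\|+\|x^k-x^{k-1}\|,\\
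p^k:=2x^k-x^{k-1}-\alpha(y^k-y^{k-1})\in\partial h^*(y^k)\subset\cC.
\end{gather*}
For fixed $k$, these quantities depend continuously on $(x^0,y^0)$.

\begin{lemma}\label{lem:basic}
Every run of \eqref{eq:ppdg} is bounded, and the following hold for $k\ge1$:
\begin{itemize}
\item[(i)] $\ell_k-\ell_{k+1}\ge cr_k^2$;
\item[(ii)] $cr_k^2\le\ell_k-F(p^k)\le Cr_k^2$;
\item[(iii)] $\|p^k-x^k\|\le r_k$, $\ \|p^{k+1}-p^k\|\le r_k$ and $\dist(0,\partial F(p^k))\le Cr_k$;
\item[(iv)] if $y^0=-\nabla f(x^0)$, then $x^1=x^0$ and $\ell_1\le F(x^0)$.
\end{itemize}
\end{lemma}
\begin{proof}
By \cite[Lemma 2.4]{GWX}, $\ell_k-\ell_{k+1}\ge c_0(\|x^{k+1}-x^k\|^2+\|x^k-x^{k-1}\|^2)$, which gives (i).

Put $\Delta:=x^{k+1}-x^k$ and $e:=\alpha(\nabla f(x^k)-\nabla f(x^{k-1}))$, so that $\|e\|\le\alpha L\|x^k-x^{k-1}\|$. The primal update gives
\[
\nabla f(x^k)+y^k=-\Delta/\alpha,\qquad p^k=x^{k+1}+e,\qquad p^k+\alpha y^k=x^k-\alpha\nabla f(x^{k-1}).
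\]
The second identity implies $\|x^{k+1}\|\le C+\frac13(\|x^k\|+\|x^{k-1}\|)$. Hence $\{x^k\}$ is bounded, and so is $\{y^k\}$ by the first identity. The third says that $p^k=\prox_{\alpha h^{**}}(x^k-\alpha\nabla f(x^{k-1}))$. Item (iii) follows from these identities, the nonexpansiveness of the proximal mapping, and \eqref{eq:LF}.

The upper bound in (ii) also follows from \eqref{eq:LF}. For the lower bound, \eqref{eq:LF} and $\alpha L<1/3$ yield
\begin{align*}
\alpha(\ell_k-F(p^k))&\ge\iprod{\Delta}{\Delta+e}-\tfrac16\|\Delta+e\|^2-\tfrac15\|\Delta\|^2+\tfrac52\|e\|^2+\alpha c_0\|x^k-x^{k-1}\|^2\\
&\ge\tfrac3{10}\|\Delta\|^2+\alpha c_0\|x^k-x^{k-1}\|^2.
\end{align*}
In (iv), $x^1=x^0$ is immediate, and then $\ell_1\le\cL(x^0,y^1)\le F(x^0)$.
\end{proof}

\subsection{Global convergence and rates}\label{subsec:rates}
We use \cite[Theorems 2.9 and 2.10(iii)]{GWX} in the following form, whose proof goes back to \cite{AB}. If $\sL$ has order $N>2$, then every bounded run converges to a critical point $(\bar x,\bar y)$ of $\cL$, and
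\begin{equation}\label{eq:rate}
\|x^k-\bar x\|+\|y^k-\bar y\|=O\big(k^{-1/(N-2)}\big).
\end{equation}
In particular, a slowly convergent run bounds the order of $\sL$ from below. Upper bounds can be transferred from $F$.

\begin{lemma}\label{lem:transfer}
If $F$ has order $N$, then $\sL$ has order $N$.
\end{lemma}
\begin{proof}
The critical points of $\sL$ are the points $(\bar x,\bar y,\bar x,\bar x)$ with $(\bar x,\bar y)$ critical for $\cL$. The value of $\sL$ there is $F(\bar x)$. A subgradient at a nearby point $(x,y,u,v)$ has the form
\[
\big(\nabla f(x)+y-2a(x-u)+2b(x-v),\ x-p,\ 2a(x-u),\ 2b(v-x)\big),\qquad p\in\partial h^*(y).
\]
Let $r$ be its norm, which we may assume to be small. The vectors $x-u$, $x-v$, $x-p$ and $\nabla f(x)+y$ have norm at most $Cr$. By \eqref{eq:LF}, $|\sL(x,y,u,v)-F(p)|\le Cr^2$ and $\dist(0,\partial F(p))\le Cr$. In particular, $(p,F(p))$ is near $(\bar x,F(\bar x))$. Therefore
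\[
\sL(x,y,u,v)-F(\bar x)\le Cr^{N/(N-1)}+Cr^2\le Cr^{N/(N-1)}.\qedhere
\]
\end{proof}

The next theorem applies the lifting technique of \cite{LMNP,YLP} to \eqref{eq:env}.

\begin{theorem}\label{th:gen-upper}
Under Assumption \ref{ass}, $F$ and $\sL$ have order $N=(6d)^{n^2+2n}$. Every run of PPDG converges to a critical point of $\cL$ and satisfies \eqref{eq:rate} with this $N$.
\end{theorem}
\begin{proof}
Let $\xi=\nabla f(x)+y$ with $y\in\partial h^{**}(x)$. Take an optimal combination in \eqref{eq:env} and discard the zero weights. Since $\sum_i\lambda_i(h(z^i)-\iprod{y}{z^i})=-h^*(y)$, each $z^i$ minimizes $h-\iprod{y}{\cdot}$. Let $(P_i,\cF_i)$ be active at $z^i$. Then $P_i(z^i)=\iprod{y}{z^i}-h^*(y)$, and $\nabla P_i(z^i)-y$ is orthogonal to the directions of $\cF_i$.

Consider
\[
\Psi(\lambda,z):=f\Big(\sum_i\lambda_iz^i\Big)+\sum_i\lambda_iP_i(z^i)
\]
on the product $\cD$ of the unit simplex and the faces $\cF_i$. It is a polynomial of degree at most $2d$ on a polytope of dimension at most $n^2+2n$. At the chosen combination, its value is $F(x)$. Its derivative there, in a direction $(\dot\lambda,\dot z)$ parallel to $\cD$, equals
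\[
\sum_i\lambda_i\iprod{\xi}{\dot z^i}+\sum_i\dot\lambda_i\iprod{\xi}{z^i},
\]
because $\sum_i\dot\lambda_i=0$. Thus $\|\nabla_{\cD}\Psi\|\le C\|\xi\|$. Only finitely many pairs $(\Psi,\cD)$ occur. Applying \eqref{eq:DK} to each with $\nu=F(\bar x)$ shows that $F$ has order $R(n^2+2n,2d)\le N$ at any $\bar x\in\dom\partial F$. Lemmas \ref{lem:basic} and \ref{lem:transfer} complete the proof.
\end{proof}

\subsection{A criterion for slow convergence}\label{subsec:slow}
We begin with versions of the standard length estimate and capture argument; compare \cite{ABS}.

\begin{lemma}\label{lem:step}
Let $\gamma\in(0,\frac12]$, $\kappa\in(0,1]$ and $0\le\ell_{k+1}\le\ell_k\le1$. Suppose that either $F(p^k)\le\ell_k/2$, or else $\dist(0,\partial F(p^k))\ge\kappa F(p^k)^{1-\gamma}$. Then
\[
r_k\le\frac{C}{\kappa\gamma}\,(\ell_k^\gamma-\ell_{k+1}^\gamma).
\]
\end{lemma}
\begin{proof}
If $\ell_k=0$, then $r_k=0$ by Lemma \ref{lem:basic}(i). Otherwise $r_k\ge c\kappa\ell_k^{1-\gamma}$, by Lemma \ref{lem:basic}(ii) if $F(p^k)\le\ell_k/2$ and by Lemma \ref{lem:basic}(iii) if not. Concavity and Lemma \ref{lem:basic}(i) give $\ell_k^\gamma-\ell_{k+1}^\gamma\ge c\gamma\ell_k^{\gamma-1}r_k^2\ge c\kappa\gamma r_k$.
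\end{proof}

\begin{lemma}\label{lem:capture}
Let $\bar x$ be a critical point of $F$ with $F(\bar x)=0$, and let $\delta>0$. There is $\varepsilon>0$ with the following property. Suppose that $\|p^j-\bar x\|<\varepsilon$ and $\ell_j<\varepsilon$, and that either (a) $\ell_k\ge0$ for all $k$, or (b) $\bar x$ is a local minimizer of $F$. Then $\ell_k\ge0$ and $\|p^k-\bar x\|<\delta$ for all $k\ge j$.
\end{lemma}
\begin{proof}
Shrink $\delta$ so that the \L{}ojasiewicz inequality of Theorem \ref{th:gen-upper}, of order $N_0$ say, holds within distance $\delta$ of $\bar x$ wherever $0<F<\delta$. In case (b), also require $F\ge0$ within distance $2\delta$. Take $\varepsilon$ small.

The claim holds for $k=j$, since $\ell_j\ge F(p^j)$. Suppose that it holds for $j,\ldots,k$. In case (b), Lemma \ref{lem:basic}(ii) gives $r_k\le C\sqrt\varepsilon<\delta$, so $\|p^{k+1}-\bar x\|<2\delta$ and $\ell_{k+1}\ge F(p^{k+1})\ge0$. In both cases, Lemma \ref{lem:step} now applies to the indices $j,\ldots,k$ with $\gamma=1/N_0$. Summation gives $\|p^{k+1}-\bar x\|\le\varepsilon+C\varepsilon^{1/N_0}<\delta$.
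\end{proof}

Write $x=(s,u)\in\R\times\R^{n-1}$ and $p^k=(s_k,u_k)$. The criterion asks for a flat channel around the positive $s$-axis, outside which the subgradients are comparatively large.

\begin{proposition}\label{prop:slow}
Let $0$ be a critical point of $F$ with $F(0)=0$. Let $\gamma\in(0,\frac12]$, $\beta\ge0$ and $N\gamma>1+\beta$. Suppose that there are $B,s_*>0$ and $\kappa\in(0,1]$ such that every $x=(s,u)\in\cC$ with $0<s\le s_*$, $\|u\|\le s$ and $F(x)>0$ satisfies at least one of
\begin{align}
&\|u\|\le s/4\quad\text{and}\quad F(x)\le Bs^N,\label{eq:flat}\\
&\dist(0,\partial F(x))\ge\kappa s^\beta F(x)^{1-\gamma}.\label{eq:steep}
\end{align}
Call an index $k$ \emph{slow} if $s_k>0$, $\|u_k\|\le s_k/4$ and $\ell_k\le2Bs_k^N$. Then there is $\varepsilon>0$ such that the following hold for all runs with $\inf_k\ell_k\ge0$.
\begin{itemize}
\item[(i)] If the index $1$ is slow and $s_1<\varepsilon$, then $\|p^k\|<1/2$ for all $k$, and the first coordinate $x_1^k$ of $x^k$ satisfies
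\[
\inf_{k\ge1}\ k^{1/(N-2)}x_1^k>0.
\]
\item[(ii)] The hypotheses of (i) hold, with strict inequalities, if $x^0=(s,u)$ and $y^0=-\nabla f(x^0)$, where $s>0$ is sufficiently small, $\|u\|\le s/8$ and $F(x^0)\le Bs^N$.
\end{itemize}
\end{proposition}
\begin{proof}
Note that $N>2$. In (ii), Lemma \ref{lem:basic} gives $\ell_1\le Bs^N$ and $\|p^1-x^0\|\le r_1\le Cs^{N/2}=o(s)$, which proves the claim.

For (i), Lemma \ref{lem:capture}(a) lets us assume that $\|p^k\|<\delta$ for all $k$, where $\delta\le\min\{s_*,1/2\}$ is as small as needed. Let $j$ be a slow index and put $\sigma:=s_j$. By Lemma \ref{lem:basic}(i),
\begin{equation}\label{eq:tail}
\sum_{k\ge j}r_k^2\le C\sigma^N,\qquad\text{and hence}\qquad r_k\le\sigma/20\quad\text{for }k\ge j.
\end{equation}
Let $j'$ be the first index after $j$ with $\|p^{j'}-p^j\|\ge\sigma/20$. Let $j''$ be the first slow index with $j''\ge j'$. Either may be infinite. If $j'$ is finite, the Cauchy--Schwarz inequality and \eqref{eq:tail} give $(\sigma/20)^2\le C(j'-j)\sigma^N$. Thus
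\begin{equation}\label{eq:time}
j''\ge c\,\sigma^{2-N}.
\end{equation}

We claim that
\begin{equation}\label{eq:stay}
\|p^k-p^j\|\le\sigma/5\quad\text{for every integer }k\text{ with }j\le k\le j''.
\end{equation}
For $k\le j'$, the distance is at most $\sigma/10$. Suppose that $j'\le k<j''$ and that \eqref{eq:stay} holds up to $k$. For $j'\le i\le k$, we have $s_i\ge4\sigma/5$ and $\|u_i\|\le9\sigma/20\le s_i$. If $F(p^i)>\ell_i/2$, then \eqref{eq:flat} fails at $p^i$, since otherwise $i$ would be slow. So \eqref{eq:steep} holds there. Lemma \ref{lem:step} therefore yields
\[
\sum_{i=j'}^kr_i\le C\sigma^{-\beta}\ell_j^\gamma\le C\sigma^{N\gamma-\beta}\le\sigma/10.
\]
This proves \eqref{eq:stay} for $k+1$.

Now set $j_1:=1$ and $j_{i+1}:=j_i''$ as long as $j_i$ is finite. For $j_i\le k<j_{i+1}$, relations \eqref{eq:tail} and \eqref{eq:stay} give $x_1^k\ge s_k-r_k\ge\frac34s_{j_i}$. For $i=1$, this is a fixed positive number. For $i\ge2$, \eqref{eq:time} gives $k\ge j_i\ge c\,s_{j_{i-1}}^{2-N}$, and \eqref{eq:stay} gives $s_{j_i}\ge\frac45s_{j_{i-1}}$. Hence $x_1^k\ge ck^{-1/(N-2)}$.
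\end{proof}

\section{Worst-case rates for a convex smooth term}\label{sec:cvx}
This section proves \eqref{eq:main1}. In both directions, the number $n(n+1)/2$ arises as the sum of the dimensions in a complete flag of subspaces.

\subsection{The upper bound}
We use facial reduction \cite{BW}. The principle of composing one error bound for each reduction step is due to Sturm \cite{Sturm}; see \cite{LLP} for a general framework. What we add is that the price of a step is controlled by the \emph{nonconvex} function restricted to a hyperplane. It therefore decreases with the dimension. Put
\[
\Pi_0:=1,\qquad \Pi_m:=\prod_{i=1}^mR(i,d)=d^m(3d-3)^{m(m-1)/2}.
\]

\begin{lemma}\label{lem:facial}
Let $g\in\cP(m,d)$ be nonnegative, $V:=\{g=0\}$ and $\cK:=\conv V$. If an affine subspace $Z$ meets $\cK$, then
\[
\dist(x,\cK\cap Z)\le C\dist(x,Z)^{1/\Pi_{m-1}}\quad\text{for all }x\in\cK.
\]
\end{lemma}
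\begin{proof}
The set $\cK$ is compact. We use induction on $m$. For $m=1$, the two distances are equal. Let $m\ge2$, $x\in\cK$ and $\varepsilon:=\dist(x,Z)>0$.

Suppose first that $\cK$ contains a closed ball of radius $\delta$ centered at some $z_0\in Z$. Let $z$ be the projection of $x$ onto $Z$ and $w:=z_0+\delta(z-x)/\varepsilon\in\cK$. Then
\[
\frac{\delta x+\varepsilon w}{\delta+\varepsilon}=\frac{\delta z+\varepsilon z_0}{\delta+\varepsilon}
\]
belongs to $\cK\cap Z$ and is within $C\varepsilon$ of $x$.

Otherwise there is a hyperplane $H=\{\psi=0\}$, with $\psi$ affine and $\|\nabla\psi\|=1$, such that $0\le\psi\le\dist(\cdot,Z)$ on $\cK$. Indeed, take $H\supset\cK$ if $\cK$ has empty interior, and a supporting hyperplane $H\supset Z$ if not. Then
\[
\cK\cap Z\subset\cK':=\cK\cap H=\conv(V\cap H).
\]
Put $R:=R(m-1,d)$. We claim that
\begin{equation}\label{eq:onestep}
\dist(v,V\cap H)\le C\psi(v)^{1/R}\quad\text{for }v\in V.
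\end{equation}
Choose a piece of $g$ with $v\in\cD_j$ and $P_j(v)=0$. If $\cD_j$ misses $H$, then $\psi(v)$ is bounded away from zero and \eqref{eq:onestep} is clear. If not, Hoffman's error bound for linear inequalities \cite{Hoffman} gives $v'\in\cD_j\cap H$ with $\|v-v'\|\le C\psi(v)$. Hence $g(v')\le P_j(v')\le C\psi(v)$. Applying Lemma \ref{lem:direct} to $g|_H\in\cP(m-1,d)$ proves \eqref{eq:onestep}.

Write $x$ as a convex combination of points of $V$. Since $\dist(\cdot,\cK')$ is convex and $\psi^{1/R}$ is concave on $\cK$, \eqref{eq:onestep} gives $x'\in\cK'$ with $\|x-x'\|\le C\psi(x)^{1/R}\le C\varepsilon^{1/R}$. As $x'\in H$, we get
\[
\dist(x',Z\cap H)\le C\dist(x',Z)\le C\varepsilon^{1/R}.
\]
The induction hypothesis for $g|_H$ and $Z\cap H$ gives $\dist(x',\cK\cap Z)\le C\varepsilon^{1/(R\,\Pi_{m-2})}$, and $R\,\Pi_{m-2}=\Pi_{m-1}$.
\end{proof}

\begin{theorem}\label{th:cvx-upper}
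Let Assumption \ref{ass} hold with $n\ge2$ and $f$ convex. Then $F$ and $\sL$ have order $\Pi_n$, and every run of PPDG satisfies \eqref{eq:rate} with $N=\Pi_n$.
\end{theorem}
\begin{proof}
Let $\bar x$ minimize $F$ and put $\bar y:=-\nabla f(\bar x)\in\partial h^{**}(\bar x)$. The functions
\[
f_0:=f-f(\bar x)+\iprod{\bar y}{\cdot-\bar x},\qquad g:=h-\iprod{\bar y}{\cdot}+h^*(\bar y)
\]
are nonnegative, and $F-F(\bar x)=f_0+g^{**}$. By \eqref{eq:env}, the zero set of $g^{**}$ is $\cK:=\conv\{g=0\}$. Let $Z$ be the affine hull of the convex set $\{x\in\cC:f_0(x)=0\}$. A polynomial that vanishes on a convex set vanishes on its affine hull, so $f_0=0$ on $Z\cap\cC$. Hence $\cK\cap Z$ is the set of minimizers of $F$.

Let $x\in\cC$, $\varepsilon:=F(x)-F(\bar x)$ and $R:=R(n,d)$. Note that $\varepsilon$ is bounded on $\cC$. Lemma \ref{lem:direct}, applied to $f_0+\cI_{\cC}$, gives $\dist(x,Z)\le C\varepsilon^{1/R}$. Applied to $g$, it gives $\dist(\cdot,\cK)^R\le Cg$. The left side is convex and continuous, so $g$ may be replaced by $g^{**}$. Thus $\dist(x,\cK)\le C\varepsilon^{1/R}$. Lemma \ref{lem:facial}, used at the projection of $x$ onto $\cK$, yields
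\[
\dist(x,\cK\cap Z)\le C\varepsilon^{1/\Pi_n}.
\]
For $\xi\in\partial F(x)$, convexity gives $\varepsilon\le\|\xi\|\dist(x,\cK\cap Z)$. Hence $F$ has order $\Pi_n$, and Lemma \ref{lem:transfer} applies.
\end{proof}

\subsection{The example}
The classical chain spends one variable each time it raises a quantity to the power $q$. A convex combination involves several points, and each of them can run its own chain in the same coordinates. We feed the output of each chain into the next one through the requirement that the points average to zero in all coordinates but the first. This reuse of variables is analogous to the one in lower bounds for quantifier elimination \cite{DH}.

Fix integers $n,q\ge2$ and $D_1\in\{1,q\}$. Put $D_i:=q^i$ for $2\le i\le n$ and
\begin{equation}\label{eq:N}
N:=2D_1D_2\cdots D_n=2D_1\,q^{n(n+1)/2-1}.
\end{equation}
With the convention $x_{n+1}:=0$, define
\begin{align*}
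P_1(x)&:=(x_2-|x_1|^{D_1})^2+\sum_{j=3}^nx_j^2,\\
P_i(x)&:=\sum_{j=2}^i(x_{j-1}-|x_j|^q)^2+(x_{i+1}-|x_1|^q)^2+\sum_{j=i+2}^nx_j^2,\qquad 2\le i\le n,
\end{align*}
and
\begin{equation}\label{eq:exA}
h:=\min_{1\le i\le n}P_i+\cI_{[-1,1]^n},\qquad f(x):=\frac12\sum_{j=2}^nx_j^2+\dist(x,[-2,2]^n)^2.
\end{equation}
Each $P_i$ is a polynomial on each orthant, so $h\in\cP(n,2q)$. The function $f$ is convex. Items (i)--(iii) of Assumption \ref{ass} hold with $d=2q$ and $L=3$.

\begin{lemma}\label{lem:exA}
For \eqref{eq:exA}, we have $F(0)=0$ and
\begin{itemize}
\item[(i)] $F(s,0)\le Cs^N$ for all sufficiently small $s>0$;
\item[(ii)] $F(x)\ge c\|x\|^N$ for all $x$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $F(0)=0$ because $f,h\ge0$ and $f(0)=h(0)=0$.

(i) Given a small $\tau_n>0$, define $\tau_{n-1},\ldots,\tau_1$ successively by
\begin{equation}\label{eq:balance}
\tau_{j-1}^{D_{j-1}}=\tau_j-\sum_{i>j}\tau_i^{q^{i-j}},\qquad j=n,\ldots,2.
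\end{equation}
By downward induction, the sum is $O(\tau_j^2)$ as $\tau_n\downarrow0$. So the $\tau_j$ are positive, depend continuously on $\tau_n$, tend to zero, and satisfy $\tau_{j-1}^{D_{j-1}}\sim\tau_j$. Consider the points
\[
z^1:=(\tau_1,\tau_1^{D_1},0,\ldots,0),\qquad
z^i:=(\tau_i^{q^{i-1}},\ldots,\tau_i^q,\,-\tau_i,\,\tau_i^{D_i},0,\ldots,0)\quad(2\le i\le n).
\]
Here $-\tau_i$ is the $i$th entry, and the entry $\tau_n^{D_n}$ is omitted from $z^n$. Then $P_i(z^i)=0$ for $i<n$, and $P_n(z^n)=\tau_n^{2D_n}$. By \eqref{eq:balance}, the average of the $z^i$ is a point $(s,0)$, with $s\sim\tau_1/n$. By continuity, every small $s>0$ arises in this way. Hence $F(s,0)\le\tau_n^{2D_n}/n\le Cs^N$.

(ii) Let $z\in[-1,1]^n$ and $\pi:=\sqrt{P_i(z)}$. Following the chain in $P_i$, and using that $|\cdot|^q$ is Lipschitz on $[-1,1]$, we obtain
\[
\big|z_j-|z_i|^{q^{i-j}}\big|\le C\pi\ \ (j<i),\qquad \big|z_{i+1}-|z_i|^{D_i}\big|\le C\pi,\qquad |z_j|\le\pi\ \ (j\ge i+2).
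\]
In particular $\|z\|\le C(|z_i|+\pi)$, and therefore
\begin{equation}\label{eq:piece}
c\|z\|^{D_i}\le z_{i+1}+C\sqrt{P_i(z)}.
\end{equation}

Let $x\in[-1,1]^n$ and $\varepsilon:=\sqrt{F(x)}$. By \eqref{eq:env}, there are a finitely supported random point $X\in[-1,1]^n$ and a random label $I$ with $\Exp X=x$ and $\Exp P_I(X)=h^{**}(x)$. Thus $\Exp\sqrt{P_I(X)}\le\varepsilon$. Put $\mu_i:=\Exp[\|X\|\one_{I\ge i}]$, so that $\mu_{n+1}=0$. We have $|x_{i+1}|\le\sqrt2\,\varepsilon$, and $|X_{i+1}|\le\sqrt{P_I(X)}$ when $I<i$. Hence
\[
\Exp[X_{i+1}\one_{I=i}]=x_{i+1}-\Exp[X_{i+1}\one_{I<i}]-\Exp[X_{i+1}\one_{I>i}]\le C\varepsilon+\mu_{i+1}.
\]
By \eqref{eq:piece} and Jensen's inequality, $(\mu_i-\mu_{i+1})^{D_i}\le C(\varepsilon+\mu_{i+1})$. All these quantities are bounded, so $\varepsilon+\mu_i\le C(\varepsilon+\mu_{i+1})^{1/D_i}$. Iterating from $i=n$ down to $i=1$ gives $\|x\|\le\mu_1\le C\varepsilon^{2/N}$.
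\end{proof}

\subsection{Convergence analysis}
\begin{theorem}\label{th:cvx-lower}
Let $f,h$ be given by \eqref{eq:exA}, let $N$ be given by \eqref{eq:N}, and let $0<\alpha<1/(3L)$. Then:
\begin{itemize}
\item[(i)] the origin is the unique minimizer of both $f+h$ and $F$, and there is no duality gap;
\item[(ii)] every run of PPDG satisfies $\|x^k\|=O(k^{-1/(N-2)})$;
\item[(iii)] for all $(x^0,y^0)$ in an open set whose closure contains $(0,0)$, we have $\|x^k\|=\Theta(k^{-1/(N-2)})$;
\item[(iv)] if $D_1=1$, then $f+h$ has \L{}ojasiewicz exponent $1/2$ at the origin.
\end{itemize}
\end{theorem}
\begin{proof}
Item (i) follows from Lemma \ref{lem:exA}(ii), the inequality $F\le f+h$, and $(f+h)(0)=0=\inf_x\cL(x,0)$.

For $\xi\in\partial F(x)$, convexity and Lemma \ref{lem:exA}(ii) give $F(x)\le\|\xi\|\|x\|\le C\|\xi\|F(x)^{1/N}$. So $F$ has order $N$, and (ii) follows from Lemma \ref{lem:transfer} and \eqref{eq:rate}.

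For (iii), we check the hypothesis of Proposition \ref{prop:slow} with $\gamma=1/2$ and $\beta=0$. Choose $B$ with $2F(s,0)\le Bs^N$ for small $s>0$. For $x=(s,u)$, we have $\|u\|\le\sqrt{2F(x)}$. If $F(x)\le Bs^N$, this gives \eqref{eq:flat} for small $s$. Otherwise, every $\xi\in\partial F(x)$ satisfies
\[
\|\xi\|\sqrt{2F(x)}\ge\|\xi\|\|u\|\ge F(x)-F(s,0)\ge F(x)/2,
\]
which is \eqref{eq:steep}. All runs satisfy $\ell_k\ge F(p^k)\ge0$. The hypotheses of Proposition \ref{prop:slow}(i), taken with strict inequalities, define an open set of initial pairs. By Proposition \ref{prop:slow}(ii), this set contains $x^0=(s,0)$, $y^0=0$ for all small $s>0$. This proves (iii).

Finally, let $D_1=1$. On the cube, each $\phi_i:=f+P_i$ is a finite sum of continuous positively homogeneous functions of degree at least two. Its part of degree two is positive away from the origin. Thus, near the origin, $\phi_i(x)\le C\|x\|^2$ and $\frac{d}{d\lambda}\phi_i(\lambda x)|_{\lambda=1}\ge c\|x\|^2$. Let $\xi$ be a regular subgradient of $f+h$ at such a point $x$, and let $i$ attain the minimum in $h(x)$. Testing $\xi$ in the direction $-x$ gives $\iprod{\xi}{x}\ge c\|x\|^2$. Hence $\|\xi\|\ge c\sqrt{(f+h)(x)}$. This inequality passes to limiting subgradients, which proves (iv).
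\end{proof}

Taking $D_1=q=\lfloor d/2\rfloor$ gives the lower bound in \eqref{eq:main1}.

\begin{remark}
For $D_1=1$, items (i) and (iv) and the standard theory \cite{ABS,FGP} show that the proximal gradient method for $f+h$, with stepsize below $1/L$, converges linearly from all points near the origin. The slow rate in (iii) is thus due entirely to replacing $h$ by its conjugate.
\end{remark}

\begin{remark}
For fixed $n$, a single polynomial on a cube already gives the order $d^{n(n+1)/2}$. Take $D_1=q$ even and $\tilde h:=P_1\cdots P_n+\cI_{[-1,1]^n}$, which has degree $2nq$. Then $0\le\tilde h\le Ch$, and $\tilde h$ and $h$ have the same zeros. So $f+\tilde h^{**}$ vanishes only at the origin and satisfies Lemma \ref{lem:exA}(i). The proof of the lower bound in Theorem \ref{th:cvx-lower}(iii) applies without change.
\end{remark}

\section{Worst-case rates in the fully nonconvex setting}\label{sec:gen}
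In \eqref{eq:exA}, the $i$th chain can store its intermediate values only in the first $i-1$ coordinates. In the later ones, these values would overwhelm the much smaller quantities passed between the later chains. We now remove this restriction by multiplying inputs and outputs by a small variable $\rho$, and intermediate values by $\rho^2$. Every chain can then use almost all the coordinates. A nonconvex $f$ turns the resulting degeneracy into slow motion of a further variable $s$.

\subsection{The example}
Fix integers $n\ge5$ and $q\ge2$, and put
\[
m:=n-3,\qquad K:=4q+1,\qquad D:=q^m,\qquad T:=D^m=q^{(n-3)^2}.
\]
Note that $K$ is odd and $T\ge q^4>K$. Write $x=(s,u)$ with $u=(\rho,v_0,\ldots,v_m)$, and put $t=t(u):=-v_0$. For $1\le i\le m$, let
\[
\cD_i:=\{x:\ |s|\le1,\ \ 0\le\rho\le1,\ \ -\rho\le v_{i-1}\le0,\ \ 0\le v_j\le\rho\ \text{ for }j\ne i-1\}.
\]
For the $i$th piece, let $w_1,\ldots,w_{m-1}$ be the coordinates $v_j$ with $j\notin\{i-1,i\}$, in increasing order of $j$. Put $w_0:=-\rho v_{i-1}$ and $w_m:=\rho v_i$. Define
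\begin{equation}\label{eq:exB-h}
P_i:=\sum_{l=1}^m\big(\rho^{2q-2}w_l-w_{l-1}^q\big)^2,\qquad h:=\min_{1\le i\le m}(P_i+\cI_{\cD_i}).
\end{equation}
Let $\chi$ be a compactly supported semialgebraic $C^2$ function equal to one on $[-2,2]^n$, and define
\begin{equation}\label{eq:exB-f}
f(x):=\chi(x)\Big(\sum_{j=1}^mv_j^{4q}+s\rho^K-t^K\Big)+\dist(x,[-2,2]^n)^2.
\end{equation}
Items (i)--(iii) of Assumption \ref{ass} hold with $d=4q+2$ and some $L$.

We have $\cC=[-1,1]\times\cC'$ for a polytope $\cC'$ on which $|v_j|\le\rho$ for all $j$. On $\cC$, the function $h^{**}$ does not depend on $s$, and
\[
F(s,u)=E_s(u)-t^K,\qquad E_s(u):=G(u)+s\rho^K,\qquad G(u):=h^{**}(0,u)+\sum_{j=1}^mv_j^{4q}.
\]
For $s\ge0$, both $G$ and $E_s$ are convex and nonnegative on $\cC'$, and they vanish at $u=0$. Each point $(s,0)\in\cC$ minimizes $h^{**}$ and has $\nabla f=0$. It is therefore a critical point of $F$ with value zero.

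\subsection{Auxiliary lemmas}
The first lemma shows that convex combinations cannot bypass the chains.

\begin{lemma}\label{lem:rigid}
If $u\in\cC'$ and $t>0$, then
\begin{equation}\label{eq:rigid}
t^T\le C\rho^{T-1}G(u)^{1/(4q)}.
\end{equation}
Consequently, $(\bar s,0)$ is a local minimizer of $F$ for every $\bar s\in(0,1)$.
\end{lemma}
\begin{proof}
Consider first a point of $\cD_i$ with $\rho>0$. Put $\hat w_l:=w_l/\rho^2\ge0$ and $e:=\sqrt{P_i}/\rho^{2q}$. Then $\hat w_0\le1$ and $\hat w_l\ge\hat w_{l-1}^q-e$. Induction on $l$, using the tangent line of the $q$th power at $\hat w_0^{q^{l-1}}$, gives $\hat w_l\ge\hat w_0^{q^l}-Ce$. Also $\hat w_m\ge0\ge\hat w_0^D-1$. Hence $\hat w_m\ge\hat w_0^D-C\min\{e,1\}\ge\hat w_0^D-Ce^{1/(2q)}$. Multiplying by $\rho$, we obtain
\begin{equation}\label{eq:chainB}
v_i\ge\rho\,(|v_{i-1}|/\rho)^D-CP_i^{1/(4q)}\quad\text{on }\cD_i.
\end{equation}
This remains true for $\rho=0$ if the first term on the right is read as zero.

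Now let $u\in\cC'$ with $t>0$, so that $\rho\ge t>0$. Put $\delta:=G(u)^{1/(4q)}$. If $\delta>\rho$, then \eqref{eq:rigid} is trivial, so assume $\delta\le\rho$. By \eqref{eq:env}, there are a random label $I$ and a finitely supported random point $X\in\cD_I$ with $\Exp X=(0,u)$ and $\Exp P_I(X)=h^{**}(0,u)$. Denote its last $m+2$ coordinates by $\varrho,V_0,\ldots,V_m$. Then $\Exp[P_I(X)^{1/(4q)}]\le\delta$, and $|\Exp V_i|\le\delta$ for $i\ge1$.

Put $\mu_i:=\Exp[|V_{i-1}|\one_{I=i}]$ for $1\le i\le m$, and $\mu_{m+1}:=0$. The coordinate $V_i$ can be negative only when $I=i+1$. Thus $t\le\mu_1$ and $\Exp[V_i\one_{I=i}]\le\mu_{i+1}+\delta$. By \eqref{eq:chainB} and Jensen's inequality for the probability measure with density $\varrho/\rho$,
\[
(\mu_i/\rho)^D\le\mu_{i+1}/\rho+C\delta/\rho,\qquad 1\le i\le m.
\]
Downward induction gives $\mu_1/\rho\le C(\delta/\rho)^{1/T}$, which proves \eqref{eq:rigid}.

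Finally, suppose that $s>0$ and $F(s,u)<0$. Then $t>0$, $\rho<s^{-1/K}t$ and $G(u)<t^{4q+1}$. Substitution in \eqref{eq:rigid} gives $s^{(T-1)/K}\le Ct^{1/(4q)}$. This is impossible near $(\bar s,0)$.
\end{proof}

The next lemma supplies comparison points. For $s>0$, put
\[
\omega:=s^{1/K},\qquad t_s:=2\omega(8m\omega)^T.
\]
Since $T>K$, we have $t_s/\omega=o(s)$ as $s\downarrow0$.

\begin{lemma}\label{lem:compare}
For all sufficiently small $s>0$ and all $\hat t\in[t_s,s]$, there is $z\in\cC'$ with
\[
t(z)\ge2\hat t,\qquad E_s(z)\le\hat t^{\,K},\qquad \|z\|\le C\hat t/\omega.
\]
\end{lemma}
\begin{proof}
Put $\rho:=\hat t/(2\omega)$, $\tau:=8m\omega$ and $\tau_i:=\tau^{D^i}$. For small $s$, we have $\tau\le1$ and
\[
\tau_m=\tau^T\le\rho\le\omega^{4q}\le\tau/(2m).
\]
For $1\le i\le m$, let $z^i$ have first coordinate $\rho$ and, in the notation of the $i$th piece,
\[
v_{i-1}=-\rho\tau_{i-1},\qquad v_i=\rho\tau_i,\qquad w_l=\rho^2\tau_{i-1}^{q^l}\quad(1\le l<m).
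\]
The formula for $w_l$ then also holds for $l=0$ and $l=m$. Hence $(0,z^i)\in\cD_i$ and $P_i$ vanishes there. The average $z$ of the $z^i$ satisfies $h^{**}(0,z)=0$ and $\|z\|\le C\rho$.

For $1\le j<m$, the contributions of $z^j$ and $z^{j+1}$ to the coordinate $v_j$ cancel. All other contributions to $v_1,\ldots,v_m$ lie in $[0,\rho^2]$, including $\rho\tau_m$. Therefore, for small $s$,
\[
G(z)\le m\rho^{8q}=m\rho^{4q-1}\rho^K\le s\rho^K,
\]
where we used $\rho\le\omega^{4q}$ and $4q(4q-1)>K$. It follows that $E_s(z)\le2s\rho^K=2^{1-K}\hat t^{\,K}$. Finally, $t(z)\ge\rho\tau/m-\rho^2\ge\rho\tau/(2m)=2\hat t$.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
The hypothesis of Proposition \ref{prop:slow} holds with $N=T+1$, $\beta=\gamma=1/K$, and the constant $B$ defined by $Bs^N=(2K+1)t_s^K$.
\end{lemma}
\begin{proof}
The condition $N\gamma>1+\beta$ is the inequality $T>K$. Let $x=(s,u)\in\cC$, where $s>0$ is small, $\|u\|\le s$ and $F(x)>0$. Put $W:=E_s(u)+|t|^K\ge F(x)$. Then
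\begin{equation}\label{eq:u-size}
\|u\|\le C\rho\le CW^{1/K}/\omega.
\end{equation}
Let $\xi_u$ be the $u$-component of any $\xi\in\partial F(x)$. By the convexity of $E_s$,
\begin{equation}\label{eq:test}
\iprod{\xi_u}{u-z}\ge E_s(u)-E_s(z)+Kt^{K-1}(t(z)-t)\quad\text{for all }z\in\cC'.
\end{equation}

If $E_s(u)\ge2Kt^K$, which includes the case $t\le0$, take $z=0$. The right side of \eqref{eq:test} is then $E_s(u)-Kt^K\ge W/4$. If instead $t\ge t_s$, take $z$ from Lemma \ref{lem:compare} with $\hat t=t$; this is allowed because $t\le\|u\|\le s$. The right side is then at least $E_s(u)+(K-1)t^K\ge W$. In both cases $\|u-z\|\le CW^{1/K}/\omega$, so
\[
\|\xi\|\ge c\,\omega W^{1-1/K}\ge c\,s^{1/K}F(x)^{1-1/K}.
\]
This is \eqref{eq:steep}.

In the remaining case, $0<t<t_s$ and $F(x)\le W\le(2K+1)t_s^K=Bs^N$. By \eqref{eq:u-size}, $\|u\|\le Ct_s/\omega\le s/4$. This is \eqref{eq:flat}.
\end{proof}

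\subsection{Convergence analysis}
Some runs stop at a local minimizer $(\bar s,0)$, and others descend to negative values of $F$. A connectedness argument produces a run between the two kinds.

\begin{theorem}\label{th:gen-lower}
Let $n\ge5$ and $q\ge2$, let $f,h$ be given by \eqref{eq:exB-h} and \eqref{eq:exB-f}, and let $0<\alpha<1/(3L)$. There are initial pairs arbitrarily close to $(0,0)$ from which the iterates $x^k$ of PPDG converge to $0$ and
\[
\inf_{k\ge1}\ k^{1/(T-1)}\|x^k\|>0,\qquad T=q^{(n-3)^2}.
\]
\end{theorem}
\begin{proof}
Fix a small $s>0$ and take $z$ from Lemma \ref{lem:compare} with $\hat t=t_s$. For $\lambda\in[0,1]$, run PPDG from
\[
x^0=(s,\lambda z),\qquad y^0=-\nabla f(x^0).
\]
These pairs tend to $(0,0)$ with $s$. Moreover, $\|\lambda z\|\le Ct_s/\omega\le s/8$, and $F(x^0)\le E_s(\lambda z)\le t_s^K\le Bs^N$ by convexity.

Let $\Lambda_-$ be the set of $\lambda$ for which some $\ell_k$ is negative. It is open in $[0,1]$. It contains $1$, because Lemma \ref{lem:basic}(iv) then gives $\ell_1\le F(s,z)\le t_s^K-(2t_s)^K<0$.

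Let $\lambda\notin\Lambda_-$. By Lemma \ref{lem:dichotomy} and Proposition \ref{prop:slow}, the run satisfies $\|p^k\|<1/2$ and
\begin{equation}\label{eq:slowB}
\inf_{k\ge1}\ k^{1/(T-1)}x_1^k>0.
\end{equation}
By Theorem \ref{th:gen-upper}, $x^k$ and $p^k$ converge to a critical point $(\bar s,\bar u)$ of $F$, and $0\le\bar s\le1/2$. At this point every subgradient of $h^{**}$ has zero $s$-component. Criticality thus gives $\partial f/\partial s=\bar\rho^K=0$, and so $\bar u=0$. In particular, $\ell_k\to F(\bar s,0)=0$.

Let $\Lambda_+$ be the set of $\lambda\notin\Lambda_-$ for which $\bar s>0$. It contains $0$, since the corresponding run is constant with $\ell_k=0$. We show that $\Lambda_+$ is open in $[0,1]$. For $\lambda\in\Lambda_+$, the limit $(\bar s,0)$ is a local minimizer by Lemma \ref{lem:rigid}. Take $\varepsilon$ from Lemma \ref{lem:capture} for this point and $\delta=\bar s/2$. For some $j$, we have $\|p^j-(\bar s,0)\|<\varepsilon$ and $\ell_j<\varepsilon$. These inequalities persist for nearby parameters. By Lemma \ref{lem:capture}(b), the corresponding runs satisfy $\ell_k\ge0$ and $s_k>\bar s/2$ for all $k\ge j$. Since $\ell_k$ is nonincreasing, their parameters belong to $\Lambda_+$.

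The sets $\Lambda_-$ and $\Lambda_+$ are disjoint, nonempty and open, so they do not cover $[0,1]$. For a parameter in neither set, $x^k\to0$ and \eqref{eq:slowB} holds.
\end{proof}

Taking $q=\lfloor(d-2)/4\rfloor$ gives $\Ngen(n,d)\ge T+1$, which is the lower bound in \eqref{eq:main2}.

\section{Conclusion}\label{sec:concl}
The sublinear rate proved for PPDG in \cite{GWX} cannot be improved as a function of the \L{}ojasiewicz exponent, and this exponent can be far worse than that of the original problem. In the piecewise polynomial class with $A=I$, the order is at most $(3d)^n$ before conjugation. After conjugation, its worst case is $\Theta(d^{n(n+1)/2})$ for convex $f$ and fixed $n$, and $d^{(1+o(1))n^2}$ for general $f$ as $n,d\to\infty$. The lower bounds limit any guarantee for a larger class as well, such as general surjective $A$, or the stochastic method of \cite{GWX}, which reduces to PPDG when the gradient estimator is exact.

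Three points remain open. The constants multiplying $d$ in the bases of our upper and lower bounds do not match. For nonconvex $f$ and fixed $n$, the power of $d$ is located only between $(n-3)^2$ and $n^2+2n$. Finally, Theorem \ref{th:gen-lower} provides individual initial points, and we do not know whether such a rate can occur on an open set.

\end{document}
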